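# Adam Can Converge Exactly by Skipping Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

With fixed $(\beta_1,\beta_2)$, Adam is known to reach only a neighborhood of the critical points of a noisy finite sum. We ask whether this error disappears if the stepsize is set to zero at some iterations, chosen without looking at the problem. We show that it does, and we determine the cost. Fix $\beta_1$ and the number $n\ge3$ of mini-batches, and let $\beta_2$ be large. Under with-replacement sampling, skipping a fraction $\Theta(\sqrt{1-\beta_2})$ of the updates is necessary and sufficient. Under random shuffling, the optimal fraction is $1-1/n+O(\sqrt{1-\beta_2})$, so about one update per epoch survives. One skipping rule serves all smooth problems with affine variance, in every dimension.

We also find a phase transition in $n$. If the data order may be designed, exact convergence is possible for $n\le1/(1-\max\{\beta_1,\beta_2\})$. For $n>1/(1-\beta_1)+1/(1-\beta_2)-1$, a single least-squares problem defeats every order and every non-summable stepsize sequence. For the default $(0.9,0.999)$, exact convergence is possible with 1000 mini-batches and impossible with 1009.

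## 1 Introduction

Consider the finite-sum problem
$$\min_{x\in\mathbb R^d} f(x)=\sum_{i=1}^n f_i(x),$$
where $f_i$ is the loss on the $i$-th mini-batch. Adam (Kingma and Ba, 2015) can fail on such problems (Reddi et al., 2018). Zhang et al. (2022) showed that its update rules need no repair if $\beta_2$ is chosen large enough after the problem is fixed. Their bound has the form
$$O(\log T/\sqrt T)+O(\sqrt{D_0}),$$
where $D_0$ bounds the gradient noise at critical points. The second term does not decay with $T$. It appears in experiments, and Wang et al. (2024) describe it as intrinsic to Adam.

However, the update rules do not specify which mini-batch comes next or which stepsize accompanies it. In particular, the stepsize may be zero. Adam then updates its two moments as usual and leaves $x$ unchanged. We call this a *skipped update*, and we ask:

> *Can Adam with fixed $(\beta_1,\beta_2)$ reach exact critical points just by skipping updates, according to a rule that never sees the problem? If so, how many must it skip?*

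The question comes from the "color-ball" model of Zhang et al. (2022), which tracks the weight that the momentum gives to each mini-batch. These weights depend only on the sampled indices. A rule that watches the indices therefore knows them for every coordinate of every problem.

Write $N_1=1/(1-\beta_1)$ and $N_2=1/(1-\beta_2)$ for Adam's two memory lengths. Our contributions are as follows.

- **Skipping removes the error.** For large $\beta_2$, under either standard sampler, we obtain the rate $O(\log^3T/\sqrt T)$ with no residual term. No gradient is rescaled or stored. The required $\beta_2$ depends only on $n$ and $\beta_1$.
- **The two samplers have different costs.** As $\beta_2\to1$, the least fraction of skipped updates is $\Theta(\sqrt{1-\beta_2})$ with replacement. It tends to $1-1/n$ under shuffling.
- **A nearly optimal order.** For $N_1\le n\le N_2$, the least fraction over all orders is $\sqrt{n/N_2}$, up to constants and a factor $\sqrt{\log n}$. The order is explicit.
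- **A phase transition in $n$.** The largest $n$ that allows exact convergence is determined by Adam's memory. We locate it exactly when $\beta_1=0$ or $\beta_1\ge\beta_2$, and within one percent for the default parameters.

## 2 Preliminaries

### 2.1 Review of Adam

Given indices $\tau_t\in\{1,\dots,n\}$ and stepsizes $\alpha_t\ge0$, Adam starts from $m_0=v_0=0$ and iterates
$$
\begin{aligned}
m_t&=\beta_1m_{t-1}+(1-\beta_1)\nabla f_{\tau_t}(x_t),\\
v_t&=\beta_2v_{t-1}+(1-\beta_2)\nabla f_{\tau_t}(x_t)^2,\\
x_{t+1}&=x_t-\alpha_tU_t,\qquad U_t=m_t/(\sqrt{v_t}+\epsilon).
\end{aligned}
$$
Operations are coordinatewise, $\epsilon\ge0$, and $0/0=0$. Throughout, $n\ge2$ and $0\le\beta_1<\sqrt{\beta_2}<1$. Bias correction multiplies $\alpha_t$ by a positive deterministic factor tending to 1, which affects none of our proofs.

We use the assumptions of Zhang et al. (2022).

**Assumption 2.1.** Each $\nabla f_i$ is $L$-Lipschitz, and $f$ is bounded below.

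**Assumption 2.2.** $\sum_i\|\nabla f_i(x)\|^2\le D_1\|\nabla f(x)\|^2+D_0$ for all $x$.

A *plan* is a random sequence $(\tau_t,s_t)_{t\ge1}$, with $s_t\in\{0,1\}$, whose law depends only on $(n,\beta_1,\beta_2)$. We run it with $\alpha_t=s_t\eta_t$ and $\eta_t=\eta_1t^{-\zeta}$. Its *skip rate* is
$$\sigma=\limsup_{T\to\infty}\frac1T\sum_{t\le T}(1-s_t).$$

**Definition 2.3.** A plan is *exact* if the following hold for every problem satisfying Assumptions 2.1 and 2.2, and for all $x_1$, $\eta_1>0$ and $\epsilon\ge0$.

1. If $1/2<\zeta<1$, then $\nabla f(x_t)\to0$ almost surely.
2. If $\zeta=1/2$, then
$$\frac1T\sum_{t\le T}\mathbb E\min\{\|\nabla f(x_t)\|,\|\nabla f(x_t)\|^2\}=O\Big(\frac{\log^3T}{\sqrt T}\Big).$$

The implied constant may depend on everything except $T$. Skipped iterations count toward $T$.

### 2.2 Related Works

**Convergence to a neighborhood.** Shi et al. (2021) treated RMSProp and Zhang et al. (2022) treated Adam, both under shuffling. Wang et al. (2024) weakened the smoothness assumption, and Zhang et al. (2026) added with-replacement sampling. All these bounds have a residual term when $D_0>0$.

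**Non-convergence.** Dereich and Jentzen (2024) introduced the averaged vector field that governs Adam's limits. For quadratic problems with i.i.d. two-point data and nonincreasing stepsizes, Dereich et al. (2025) proved that Adam finds the minimizer for all batch sizes exactly when the data are symmetric. Heilman and Mohanty (2026) gave counterexamples for all $(\beta_1,\beta_2)$ under cyclic and i.i.d. sampling. Our hard instances also use skewed two-point data. The new feature is that they defeat all orders and irregular stepsizes.

**Removing the residual.** Known remedies send $\beta_2$ to 1 (Zou et al., 2019; Défossez et al., 2022), enlarge the batch (Zaheer et al., 2018), or change the algorithm (Reddi et al., 2018; Wang and Klabjan, 2022). Closest in spirit are AdaShift (Zhou et al., 2019) and ADOPT (Taniguchi et al., 2024), which change the recursion to decorrelate numerator and denominator. Taniguchi et al. also note that their method can fail without replacement. We obtain decorrelation within the original recursion. Designed orders (Lu et al., 2022) and randomly scaled stepsizes (Liu, 2026) have been used for other purposes.

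### 2.3 The Difficulties of Removing the Error by Skipping

Waiting at a fixed $x$ does not average out the noise, because the moments forget at a fixed rate. Under with-replacement sampling, skipping independently of the indices leaves the bias unchanged. Moreover, the bias is a nonlinear function of gradients that the plan cannot see. One scalar decision per iteration must cancel it in all coordinates at once.

## 3 Main Results

### 3.1 Convergence Results

With-replacement sampling means that the $\tau_t$ are i.i.d. and uniform. Random shuffling means that they form a concatenation of independent uniform permutations.

**Theorem 3.1 (standard samplers).** Suppose $\kappa:=12n^2N_1^{5/2}/\sqrt{N_2}<1$.

- (a) Under with-replacement sampling, there is an exact plan with $\sigma\le\kappa$ almost surely.
- (b) Under random shuffling, there is an exact plan with $\sigma\le1-(1-\kappa)/n$ almost surely.

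In both cases, $s_t$ depends only on $\tau_1,\dots,\tau_t$ and on independent randomness.

**Theorem 3.2 (designed orders).**

- (a) If $n\le\max\{N_1,N_2\}$, there is an exact plan.
- (b) Let $H=\lceil N_1+40\sqrt{nN_2\log n}\,\rceil$. If $H\le N_2/16$, there is an exact plan with $\sigma\le8H/N_2$ almost surely.

**Remark 1: computing the plans.** The plans of Theorem 3.2 use a greedy rule and the rounding of a network flow. The rule of Theorem 3.1 uses a conditional expectation, and we do not claim that it is cheap to evaluate.

### 3.2 Non-Convergence Results

Call a problem a *mean-estimation problem* if $f_i(x)=\frac12\|x-c_i\|^2$ with $\sum_ic_i=0$. Its minimizer is $0$, and it satisfies our assumptions with $L=1$ and $D_1=1/n$.

**Theorem 3.3.** Let $n\ge3$ and $\epsilon>0$. There is a mean-estimation problem, depending only on $(n,\beta_1,\beta_2,\epsilon)$, with the following property. Suppose that some sequences $\tau_t$ and $\alpha_t\ge0$, with $\sum_t\alpha_t=\infty$, give $x_t\to0$.

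- (a) Then $n\le N_1+N_2-1$, strictly if $\beta_1>0$. If $\beta_1\ge\beta_2$, then $n\le N_1$.
- (b) If $\alpha_t=s_t\eta_t$ with $s_t\in[0,1]$ and $\eta_t$ nonincreasing, then $\sigma>0$. If also $\beta_1\le\beta_2$ and $n\le N_2$, then
$$\sigma\ge10^{-5}\min\{1,n/N_1\}\sqrt{n/N_2}.$$

The theorem concerns individual sequences, so it also covers orders and stepsizes chosen with full knowledge of the problem.

**Proposition 3.4.** Let $n\ge3$ and $\epsilon\ge0$. There is a mean-estimation problem in $\mathbb R^n$ on which the following holds almost surely under random shuffling. If stepsizes as in Theorem 3.3(b) give $x_t\to0$, then
$$\sigma\ge1-1/n-C(n,\beta_1,\epsilon)\sqrt{1-\beta_2}.$$

An exact plan has $\sum_t\alpha_t=\infty$ almost surely, since $U_t$ is bounded (Appendix A) and $x_1$ is arbitrary. Combining the four statements gives the following.

**Corollary 3.5.** Let $n\ge3$. The infimum of the skip rates of exact plans is:

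| Order | Regime | Least skip rate |
|---|---|---|
| With replacement | $n,\beta_1$ fixed, $\beta_2\to1$ | $\Theta(\sqrt{1-\beta_2})$ |
| Random shuffling | $n,\beta_1$ fixed, $\beta_2\to1$ | $1-1/n+O(\sqrt{1-\beta_2})$ |
| Unrestricted | $N_1\le n\le N_2$ | between $c\sqrt{n/N_2}$ and $C\sqrt{n\log n/N_2}$ |

In the last row, $c$ and $C$ are absolute constants. When $H>N_2/16$, that upper bound exceeds 1 for large $C$, and Theorem 3.2(a) supplies the plan.

**Remark 2: the phase transition.** For $\beta_1=0$, and for $\beta_1\ge\beta_2$, an exact plan with $n\ge3$ exists if and only if $n\le\max\{N_1,N_2\}$. For $(0.9,0.999)$, one exists for $n\le1000$ and none exists for $n\ge1009$.

## 4 Reconciling Our Results with Zhang et al. (2022)

**Case I: no update is skipped.** This is the setting of Zhang et al. (2022). Theorem 3.3(b) strengthens their observation that an error remains. For $n\ge3$ and $\epsilon>0$, no data order and no nonincreasing schedule removes it on all problems, however large $\beta_2$ is.

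**Case II: updates may be skipped.** The error can now be removed, and the order of choices changes as well. Their threshold for $\beta_2$ involves $D_1$ and $d$ in addition to $n$. Here, once $n$ is known, the hyperparameters and the plan can be fixed before the problem. The dependence on $n$ that they emphasize is unavoidable, by Theorem 3.3(a).

## 5 Proof Ideas

Record the sampling history as a word $\omega\in\Omega=\{1,\dots,n\}^{\{0,1,\dots\}}$, where $\omega_j$ is the index drawn $j$ steps ago. Let $S$ be the shift that deletes $\omega_0$. Put $a_j=(1-\beta_1)\beta_1^j$, $b_j=(1-\beta_2)\beta_2^j$ and $u=(1/n,\dots,1/n)$. With $e_i$ the standard basis of $\mathbb R^n$, define
$$p(\omega)=\sum_{j\ge0}a_je_{\omega_j},\qquad q(\omega)=\sum_{j\ge0}b_je_{\omega_j},\qquad X=p-u,\qquad Y=q-u.$$

Freeze $x$, and let $g\in\mathbb R^n$ list one partial derivative of the $n$ components. In that coordinate, Adam's direction is
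$$\frac{\langle p,g\rangle}{\sqrt{\langle q,g^2\rangle}+\epsilon}.$$
The color-ball calculation expresses that $p$ averages to $u$. We require more:
$$\mathbb E[\,p\mid q,\ \text{the update is made}\,]=u.\tag{1}$$
Then the mean direction is a positive multiple of $\sum_ig_i$, for every $g$ at once.

To achieve (1) with a standard sampler, we show that $q$ carries little information about the most recent indices. A small amount of rejection then cancels the dependence. For designed orders, we generate the word from the present toward the past, so that $q$ is fixed before $p$ is drawn.

Conversely, convergence on mean-estimation problems forces a coordinatewise version of (1). In a stationary order, $p$ and $q$ are positively correlated, and the skipped iterations must account for all of this correlation. Under shuffling, $q$ even reveals which batches the current epoch has used. The momentum favors those batches except at the end of the epoch.

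## 6 Conclusions

Adam's residual error can be removed without changing its update rules, provided its memory is about as long as one pass over the data. The cost is small with replacement and large under shuffling.

The results have limits. Our constants are not optimized, and the bounds giving small skip rates need $\beta_2$ much closer to 1 than $0.999$. Theorem 3.3 requires $\epsilon>0$ and does not quantify the error that remains. We leave open the factor $\sqrt{\log n}$ and the exact threshold in $n$ for $0<\beta_1<\beta_2$.

## Appendix Organization

Appendix A shows that an approximate form of (1) gives an exact plan. Appendices B and C construct the plans of Theorems 3.1 and 3.2. Appendices D and E prove Theorem 3.3 and Proposition 3.4.

## A From Fair Sources to Exact Plans

A *$\delta$-fair source* is a random sequence $(\omega_j,s_j,r_j)_{j\ge0}$, where $\omega\in\Omega$, $s_j\in\{0,1\}$ and $r_j$ is a probability vector in $\mathbb R^n$. We require, for some $c_0>0$ and every $j$:

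- **(F1)** $\mathbb E[s_jX(S^j\omega)\mid r_j]=0$.
- **(F2)** $\mathbb E[s_j\|q(S^j\omega)-r_j\|_1]\le\delta$.
- **(F3)** If $s_j=1$, every entry of $r_j$ is at least $c_0$.

Let $\delta_k=(k+1)^{-6}$ and $K_k=\lceil6\max\{N_1,N_2\}\log(k+1)\rceil$, so that $\beta_1^{K_k},\beta_2^{K_k}\le\delta_k$. Take independent $\delta_k$-fair sources, $k\ge1$, with a common $c_0$.

We build a plan from consecutive blocks. Block $k$ feeds Adam the letters $\omega_{\ell_k-1},\dots,\omega_0$ of the $k$-th source, in that order. It updates at letter $j$ if and only if $s_j=1$ and $j\le\ell_k-K_k$.

**Lemma A.1.** This plan is exact in either of the following cases.

- *Sparse:* $\ell_k=K_k$ and $s_0=1$.
- *Dense:* $\ell_k=nK_k^2$ and $\liminf_k\ell_k^{-1}\sum_{j<\ell_k}\mathbb Es_j\ge\pi>0$.

In the dense case, $\sigma\le1-\pi$ almost surely.

*Proof.* The positive constants $c,C$ below do not depend on $k$ or $t$. Let $y_k$ and $\bar\eta_k$ be the values of $x_t$ and $\eta_t$ at the start of block $k$, and let $\mathbb E_k$ condition on the earlier blocks. Put $B_k=1$ in the sparse case and $B_k=\ell_k$ in the dense case, and set $\gamma_k=\bar\eta_kB_k$.

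Block $k$ has at most $B_k$ updates, and for large $k$ it has at least $cB_k$ in expectation. Within it, $c\bar\eta_k\le\eta_t\le\bar\eta_k$.

**Step 1: bounded steps.** In each coordinate, the gradient used $j$ steps before time $t$ is at most $\sqrt{v_t/b_j}$ in absolute value. Hence each coordinate of $U_t$ is bounded by $\sum_ja_j/\sqrt{b_j}<\infty$. So $\|x_t-y_k\|\le C\gamma_k$ in block $k$. Up to the end of that block, all component gradients have norm at most $C\sqrt t\le Ck$.

**Step 2: freezing the gradients.** Fix a coordinate $l$ and let $g=(\partial_lf_i(y_k))_{i\le n}$. Consider a letter $j\le\ell_k-K_k$, fed at time $t$. Define
$$\hat m=\langle p(S^j\omega),g\rangle,\qquad\hat v=\langle r_j,g^2\rangle.$$
The actual history and $S^j\omega$ agree in their first $K_k$ letters. There the gradients differ from the frozen ones by at most $C\gamma_k$. The remaining letters have total weight at most $\delta_k$. The triangle inequality in weighted $\ell_1$ and $\ell_2$ norms, together with $|\sqrt y-\sqrt{y'}|\le\sqrt{|y-y'|}$, gives
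$$E_j:=|m_{t,l}-\hat m|+|\sqrt{v_{t,l}}-\sqrt{\hat v}|\le C\gamma_k+Ck\sqrt{\delta_k}+Ck\|q(S^j\omega)-r_j\|_1^{1/2}.$$
Since $\ell_kk\sqrt{\delta_k}\le C\bar\eta_k$, (F2) and Jensen's inequality imply
$$\sum_{j\le\ell_k-K_k}\mathbb E_k[s_jE_j]\le CB_k\gamma_k.\tag{2}$$

If $s_j=1$, then (F3) gives $|\partial_lf(y_k)|=|\sum_ig_i|\le C\sqrt{\hat v}$. Also, for $g\ne0$,
$$U_{t,l}-\frac{\hat m}{\sqrt{\hat v}+\epsilon}=\frac{U_{t,l}(\sqrt{\hat v}-\sqrt{v_{t,l}})+m_{t,l}-\hat m}{\sqrt{\hat v}+\epsilon}.$$
Therefore
$$\partial_lf(y_k)\,U_{t,l}\ge\frac{\partial_lf(y_k)\,\hat m}{\sqrt{\hat v}+\epsilon}-CE_j.\tag{3}$$
For $g=0$, (3) is trivial.

**Step 3: descent.** By (F1),
$$\mathbb E_k\Big[s_j\frac{\partial_lf(y_k)\,\hat m}{\sqrt{\hat v}+\epsilon}\Big]=\mathbb E_k\Big[s_j\frac{\partial_lf(y_k)^2}{n(\sqrt{\hat v}+\epsilon)}\Big].$$
Let $G_k=\|\nabla f(y_k)\|$ and $\varphi(y)=\min\{y,y^2\}$. Assumption 2.2 gives $\hat v\le D_1G_k^2+D_0$. The last display, summed over $l$, is thus at least $c\,\varphi(G_k)\,\mathbb Es_j$. Combining this with (2), (3) and the $nL$-smoothness of $f$, we get for large $k$
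$$\mathbb E_kf(y_{k+1})\le f(y_k)-c\gamma_k\varphi(G_k)+C\gamma_k^2.$$
As $f$ is bounded below, for every $k'$,
$$\sum_{k\le k'}\gamma_k\,\mathbb E\varphi(G_k)\le C+C\sum_{k\le k'}\gamma_k^2.\tag{4}$$

**Step 4: conclusions.** Let $1/2<\zeta<1$. Then $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$. Almost surely $\sum\gamma_k\varphi(G_k)<\infty$, so $\liminf G_k=0$. Fix $y>0$. Since $|G_{k+1}-G_k|\le C\gamma_k\to0$, every late upcrossing of $[y,2y]$ adds at least a fixed positive amount to this finite sum. Hence $G_k\to0$, and Step 1 gives $\nabla f(x_t)\to0$.

Let $\zeta=1/2$, and consider the blocks that meet $[1,T]$. In the dense case, $\sum\gamma_k^2=O(\log^3T)$ and $\ell_k\le C\gamma_k\sqrt T$. In the sparse case, $\sum\gamma_k^2=O(\log T)$ and $\ell_k\le C\gamma_k\sqrt T\log T$. In both cases (4) yields $\sum\ell_k\mathbb E\varphi(G_k)=O(\sqrt T\log^3T)$. The rate follows, because $\varphi(\|\nabla f(x_t)\|)\le4\varphi(G_k)+C\gamma_k^2$ in block $k$.

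Finally, the numbers of updates in different blocks are independent and bounded by $\ell_k=O(\log^2k)$. In the dense case $K_k/\ell_k\to0$, so Kolmogorov's strong law gives $\sigma\le1-\pi$. ∎

## B Proof of Theorem 3.1

Let $M=1$ for with-replacement sampling and $M=n$ for shuffling. Let $\omega$ have the law of the sampler, so that it consists of i.i.d. pieces of length $M$. Set $\tilde q=q(\omega)+Z$, where $Z\sim\mathcal N(0,(\delta/n)^2I_n)$ is independent of $\omega$.

The following lemma is a smoothed form of the relation between entropy and dimension for self-similar measures (cf. Feng and Hu, 2009). Its bound does not depend on $\delta$.

**Lemma B.1.** If $M$ divides $J$, the mutual information satisfies
$$I(\omega_0,\dots,\omega_{J-1};\tilde q)\le Jn\log(1/\beta_2).$$

*Proof.* Write $q(\omega)=\sum_{j<J}b_je_{\omega_j}+\beta_2^Jq'$. Here $q'$ has the law of $q$ and is independent of the first $J$ letters. Adding independent noise cannot decrease differential entropy $\mathsf H$, so
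$$\mathsf H(\tilde q\mid\omega_0,\dots,\omega_{J-1})=\mathsf H(\beta_2^Jq'+Z)\ge\mathsf H(\beta_2^J(q'+Z))=\mathsf H(\tilde q)+Jn\log\beta_2.\qquad∎$$

**Step 1: a nearly constant matrix.** Define $\Gamma=\mathbb E[p\,e_{\omega_0}^\top\mid\tilde q]$ and $\Gamma_0=\mathbb E\Gamma$. The entries of $\Gamma$ are
$$\Gamma_{i'i}=\sum_ja_j\,\mathbb P(\omega_j=i',\ \omega_0=i\mid\tilde q).$$
The pair $(\omega_0,\omega_j)$ lies in a prefix whose length is a multiple of $M$ and at most $j+M$. Since $\kappa<1$, we have $\log(1/\beta_2)\le2/N_2$. Lemma B.1 and the inequalities of Pinsker and Jensen give, in the entrywise $\ell_1$ norm,
$$\mathbb E|\Gamma-\Gamma_0|_1\le\sum_ja_j\sqrt{4n(j+M)/N_2}\le2\sqrt{n(N_1+M)/N_2}.$$

By symmetry, $n\Gamma_0=\chi I+(1-\chi)u\mathbf 1^\top$ for a scalar $\chi$. With replacement, $\chi=a_0$. Under shuffling, $\chi=a_0-\frac1{n-1}\sum_{j=1}^{n-1}a_j$. In both cases $1\ge\chi\ge a_0-a_1=N_1^{-2}$. Thus $\Gamma_0\mathbf 1=u$, and
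$$\Gamma_0^{-1}=\frac n\chi\big(I-(1-\chi)u\mathbf 1^\top\big)$$
has $\ell_\infty$ operator norm at most $2nN_1^2$. Put $\Delta=2nN_1^2|\Gamma-\Gamma_0|_1$. Using $N_1+M\le2nN_1$, we get
$$2\,\mathbb E\Delta\le8\sqrt2\,n^2N_1^{5/2}/\sqrt{N_2}.$$

**Step 2: the skipping rule.** Let $r$ be the Euclidean projection of $\tilde q$ onto the probability simplex. Then $\mathbb E\|r-q\|_1\le\sqrt n\,\mathbb E\|Z\|\le\delta$. Every letter occurs in $\omega$ almost surely. We can therefore choose $c_0>0$, independent of $\delta$, with $\mathbb P(\min_iq_i<2c_0)\le N_2^{-1/2}$.

If $\Delta>1/2$ or $\min_ir_i<c_0$, set $s=0$. Otherwise, the Neumann series shows that $w=\Gamma^{-1}u$ exists and that $\|w-\mathbf 1\|_\infty\le\Delta/(1-\Delta)$. In that case, set $s=1$ with probability $(1-\Delta)w_{\omega_0}\in[0,1]$. Then
$$\mathbb E[sp\mid\tilde q]=(1-\Delta)\Gamma w=(1-\Delta)u.$$
Summing the coordinates gives $\mathbb E[s\mid\tilde q]=1-\Delta$. So $\mathbb E[sX\mid\tilde q]=0$ in all cases, and hence $\mathbb E[sX\mid r]=0$. For small $\delta$,
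$$\mathbb P(s=0)\le2\,\mathbb E\Delta+\mathbb P(\min_ir_i<c_0)\le\kappa.$$

**Step 3: the plan.** For each $j$ divisible by $M$, apply this rule to $S^j\omega$, with fresh randomness, to define $(s_j,r_j)$. For other $j$, set $(s_j,r_j)=(0,u)$. This source is $\delta$-fair, and the dense case of Lemma A.1 applies with $\pi=(1-\kappa)/M$.

Block lengths are multiples of $n$, so the resulting order has exactly the law of the sampler. Each decision uses only letters already fed and independent randomness, which includes the letters that are never fed. ∎

## C Proof of Theorem 3.2

### C.1 Part (a)

We use a greedy expansion known from discounted repeated games (Sorin, 1986; Fudenberg and Maskin, 1991). Let $\beta=\max\{\beta_1,\beta_2\}$, so that $1-\beta\le1/n$. Start from $z=u$. At step $j$, let $\omega_j$ index a largest entry of $z$, and replace $z$ by $(z-(1-\beta)e_{\omega_j})/\beta$. That entry is at least $1/n$, so $z$ remains a probability vector. Hence
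$$(1-\beta)\sum_j\beta^je_{\omega_j}=u.$$
In particular, every letter occurs, so $c_0:=\min_iq_i(\omega)>0$.

Relabel the letters by a uniform random permutation. Put $r_j=q(S^j\omega)$, $s_0=1$, and $s_j=0$ for $j>0$. If $\beta=\beta_1$, then $X=0$. If $\beta=\beta_2$, then $r_0=u$ is constant and $\mathbb EX=0$ by symmetry. Either way the source is $0$-fair, and the sparse case of Lemma A.1 applies. ∎

### C.2 Part (b)

We need unbiased matrix rounding (cf. Doerr et al., 2006).

**Lemma C.1.** For probability vectors $P_0,\dots,P_{J-1}$, there are random letters with $\mathbb Ee_{\omega_j}=P_j$ and $\|\sum_{l\le j}(e_{\omega_l}-P_l)\|_\infty\le1$ for all $j<J$.

*Proof.* Form a network in which node $j$ supplies one unit and has an arc of capacity one to each node $(j,i)$. Add arcs $(j,i)\to(j+1,i)$ whose flow must lie between the floor and the ceiling of $\sum_{l\le j}P_{l,i}$. Merge the nodes $(J,i)$ into a sink. The vectors $P_j$ define a feasible flow. All bounds are integers, so this flow is a convex combination of integral feasible flows. Sample one of them. ∎

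**Construction.** Let $\Lambda=N_2/n$ and $R=10\sqrt{\Lambda\log n}$. Our hypothesis gives
$$4nR\le H\le N_2/16,\qquad\beta_1^H\le1/e,\qquad\beta_2^H\ge15/16.$$
It also gives $\Lambda\ge\log n$ and $R\ge10$.

We generate $\omega_0,\omega_1,\dots$ in segments while tracking
$$z_0=0,\qquad z_{j+1}=\big(z_j-(e_{\omega_j}-u)\big)/\beta_2.$$
The entries of $z_j$ sum to zero. At the start of a segment, with current state $z$, there are two cases.

*Free letter.* If $\|z\|_\infty\le R$, draw one uniform letter and set $s=1$ there. The new state has norm at most $(R+1)/\beta_2\le2R$.

*Repair.* If $R<\|z\|_\infty\le2R$, draw $2H$ letters and set $s=0$ on all of them. Index these letters by $0\le j<2H$, and put
$$\theta=\Big((\beta_2^H-\beta_1^H)\sum_{j<H}\beta_2^j\Big)^{-1}\le\frac2H,\qquad\theta_j=\begin{cases}-\beta_1^H\theta,&j<H,\\ \theta,&j\ge H.\end{cases}$$
Then $\sum_j\beta_1^j\theta_j=0$ and $\sum_j\beta_2^j\theta_j=1$. Since $|\theta_j|\,\|z\|_\infty\le1/n$, each $P_j=u+\theta_jz$ is a probability vector. Draw the letters by Lemma C.1. The new state is
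$$-\beta_2^{-2H}\sum_{j<2H}\beta_2^j(e_{\omega_j}-P_j).$$
By summation by parts, its norm is at most $\beta_2^{-2H}\le2$.

**Fairness.** Set $r_j=q(S^j\omega)$. The state is bounded at segment boundaries, so unrolling the recursion gives $z_j=\sum_{l\ge0}\beta_2^l(e_{\omega_{j+l}}-u)$. Thus
$$r_j=u+z_j/N_2.$$
Both $r_j$ and $s_j$ are therefore functions of $\omega_0,\dots,\omega_{j-1}$. At a free letter, every entry of $r_j$ is at least $1/n-R/N_2\ge1/(2n)$.

Given the letters generated before it, each segment has $\mathbb E\sum_l\beta_1^l(e_{\omega_l}-u)=0$, where $l$ runs over the segment. Summing over segments gives $\mathbb E[X(S^j\omega)\mid\omega_0,\dots,\omega_{j-1}]=0$ on $\{s_j=1\}$. So the source is $0$-fair.

**Counting repairs.** Each maximal run of free letters starts with $\|z\|_\infty\le2$. After $J\le N_2/2$ free letters, indexed from the start of the run,
$$\|z\|_\infty\le4+2\Big\|\sum_{j<J}\beta_2^j(e_{\omega_j}-u)\Big\|_\infty.$$
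Freedman's inequality (1975) bounds by $2\exp(-y^2/(2V+2y/3))$ the probability that a martingale from 0, with increments bounded by 1 and total conditional variance at most $V$, ever reaches absolute value $y$. Apply it to each coordinate with $V=\Lambda/2$ and $y=3\sqrt{\Lambda\log n}$. With probability at least $1-2n\cdot n^{-3}\ge1/2$, the norm stays at most $4+2y\le R$. So each run is longer than $N_2/2$ with conditional probability at least $1/2$.

At most $1+2\ell/N_2$ such long runs start among the first $\ell$ letters. The expected number of all runs starting there is therefore at most $2+4\ell/N_2$. Each repair follows a run and has length $2H$. The dense case of Lemma A.1 applies with $\pi=1-8H/N_2$. ∎

## D Proof of Theorem 3.3

### D.1 Neutral measures

The space $\Omega$ is compact, and $p,q$ are continuous on it. For $i\le n$ and integers $\lambda\ge1$, define
$$h_\lambda(y)=\frac1{\sqrt{1+n(n-2)y}+\epsilon/\lambda},\qquad\Phi_{i,\lambda}=nX_i\,h_\lambda(q_i).$$
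Call a finite measure $\nu$ on $\Omega$ *neutral* if $\int\Phi_{i,\lambda}\,d\nu=0$ for all $i,\lambda$.

**Lemma D.1.** If $\nu$ is neutral, then $\int X_ih(q_i)\,d\nu=0$ for every $i$ and every bounded Borel $h$.

*Proof.* Let $w=(1+n(n-2)q_i)^{-1/2}\in[\frac1{n-1},1]$, and let $\vartheta$ be the image under $w$ of the signed measure $X_i\,d\nu$. The function $z\mapsto\int\frac w{1+zw}\,d\vartheta$ is analytic for $|z|<1$. Its zeros $\epsilon/\lambda$ accumulate at 0, so $\int w^k\,d\vartheta=0$ for all $k\ge1$. The Weierstrass theorem gives $\vartheta=0$. Since $n\ge3$, $w$ determines $q_i$. ∎

**Lemma D.2.** If a neutral probability measure exists, the conclusions of Theorem 3.3(a) hold.

*Proof.* Taking $h(y)=y$ and summing over $i$ gives $\int\langle p,q\rangle\,d\nu=1/n$. On the other hand, for every word,
$$\langle p,q\rangle=\sum_{j,l}a_jb_l\mathbf 1\{\omega_j=\omega_l\}\ge\sum_ja_jb_j=\frac1{N_1+N_2-1}.$$
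Some letter repeats, so the inequality is strict when $\beta_1>0$.

Now let $\beta_1\ge\beta_2$. Then $a_j\ge(a_0/b_0)b_j$, so $q_i\ge b_0$ implies $p_i\ge a_0$. Since $q_{\omega_0}\ge b_0$, some event $\{q_i\ge b_0\}$ has positive measure. By Lemma D.1, the mean of $p_i$ on it is $1/n$. Hence $1/n\ge a_0=1/N_1$. ∎

### D.2 The cost of neutrality in a stationary order

**Lemma D.3.** Let $\mu$ be a shift-invariant probability measure, let $\nu\le\mu$ be neutral, and put $\bar\sigma=1-\nu(\Omega)$. Then $\bar\sigma>0$. If $\beta_1\le\beta_2$ and $\Lambda=N_2/n\ge1$, then
$$\bar\sigma>10^{-5}\min\{1,n/N_1\}/\sqrt\Lambda.$$

*Proof.* Write $\mathbb E$ for integration against $\mu$.

**Step 1: a correlation inequality.** This step uses the positivity argument of Zames and Falb (1968). Suppose $\beta_1\le\beta_2$. Put $\rho=N_2/N_1\ge1$ and $\bar Y=\sum_{j\ge1}a_{j-1}Y\circ S^j$. The power series identity
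$$\rho\,\frac{1-\beta_2z}{1-\beta_1z}=1+(\rho-1)\Big(1-\frac{(1-\beta_1)z}{1-\beta_1z}\Big)$$
shows that
$$X-Y=(\rho-1)(Y-\bar Y).$$
Let $h$ be continuous and nondecreasing, with primitive $\Psi$. Let $D(y',y)=\Psi(y')-\Psi(y)-h(y)(y'-y)\ge0$. Jensen's inequality and stationarity give $\mathbb E\Psi(\bar Y_i)\le\mathbb E\Psi(Y_i)$. Hence
$$\mathbb E[X_ih(Y_i)]\ge\mathbb E\big[Y_ih(Y_i)+(\rho-1)D(\bar Y_i,Y_i)\big].\tag{5}$$

With $h(y)=y$, this gives $\mathbb E\langle X,Y\rangle\ge\mathbb E\|Y\|^2$. The right side is positive, because $Y-\beta_2Y\circ S=b_0(e_{\omega_0}-u)\ne0$. If $\beta_1>\beta_2$, exchanging the roles of $X$ and $Y$ again gives $\mathbb E\langle X,Y\rangle>0$. But $\int\langle X,Y\rangle\,d\nu=0$ by Lemma D.1. So $\nu\ne\mu$, that is, $\bar\sigma>0$.

**Step 2: few skips force $X$ to be small.** Assume now that $\beta_1\le\beta_2$ and $\Lambda\ge1$. Let $\psi(y)=\min\{N_1y^2,|y|\}$. It satisfies $\psi(y+y')\le4\psi(y)+4\psi(y')$. Put
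$$y_0=\frac{\sqrt\Lambda}{N_2}=\frac1{n\sqrt\Lambda},\qquad h(y)=\max\Big\{-1,\min\Big\{1,\frac y{2y_0}\Big\}\Big\}.$$
For $|y|\le y_0$, we have $D(y+y',y)\ge\frac14\min\{y'^2/y_0,|y'|\}$. Since $\rho y_0=\sqrt\Lambda/N_1$, on $\{|Y_i|\le y_0\}$ the integrand on the right of (5) is at least
$$\frac{\psi(Y_i)}{2\sqrt\Lambda}+\frac{\psi(X_i-Y_i)}{4\sqrt\Lambda}\ge\frac{\psi(X_i)}{16\sqrt\Lambda}.$$
On $\{|Y_i|>y_0\}$ it is at least $y_0/2$. Define
$$A=\sum_i\mathbb E[\psi(X_i);|Y_i|\le y_0],\qquad F=\frac1n\sum_i\mu(|Y_i|>y_0).$$
By Lemma D.1 and $\|X\|_1\le2$,
$$\sum_i\mathbb E[X_ih(Y_i)]=\sum_i\int X_ih(Y_i)\,d(\mu-\nu)\le2\bar\sigma.$$
So (5) gives $A+8F\le32\sqrt\Lambda\,\bar\sigma$.

For the remaining coordinates, use $\psi(X_i)\le|X_i|\le X_i+2/n$ and split $\mu=(\mu-\nu)+\nu$. Lemma D.1 then yields
$$\sum_i\mathbb E[\psi(X_i);|Y_i|>y_0]\le2\bar\sigma+2F.$$
Altogether,
$$\mathbb E\sum_i\psi(X_i)\le34\sqrt\Lambda\,\bar\sigma.\tag{6}$$

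**Step 3: $X$ cannot be small.** Let $J=\min\{\lfloor n/2\rfloor,\lfloor N_1\rfloor\}\ge\min\{n,N_1\}/3$, and set
$$V=X-\beta_1^JX\circ S^J=\sum_{j<J}a_je_{\omega_j}-(1-\beta_1^J)u.$$
Choose a set $I$ of exactly $J$ letters containing $\omega_0,\dots,\omega_{J-1}$. Then
$$\sum_{i\in I}V_i=(1-\beta_1^J)(1-J/n)\ge\frac J{4N_1}.$$
Since $\psi(y)\ge\frac18\big(y-\frac1{8N_1}\big)$, we get $\sum_i\psi(V_i)\ge J/(64N_1)$. Stationarity gives $\mathbb E\sum_i\psi(V_i)\le8\,\mathbb E\sum_i\psi(X_i)$. Thus
$$\mathbb E\sum_i\psi(X_i)\ge\min\{1,n/N_1\}/1536.$$
Combine this with (6), noting that $34\cdot1536<10^5$. ∎

### D.3 The hard problem

**Choosing the problem.** Let $\sigma_0$ be the quantitative bound of Lemma D.3 when it applies, and $0$ otherwise. Consider the pairs $(\mu,\nu)$ in which $\mu$ is a shift-invariant probability measure, $0\le\nu\le\mu$, and $1-\nu(\Omega)\le\sigma_0$. They form a weakly compact set. By Lemma D.3, it is covered by the open sets $\{\int\Phi_{i,\lambda}\,d\nu\ne0\}$.

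If a conclusion of part (a) fails, then by Lemma D.2 these open conditions also cover the compact set of all probability measures. Choose a finite set $\mathcal T$ of pairs $(i,\lambda)$ that gives a subcover in each applicable case.

Take one coordinate for each $(i,\lambda)\in\mathcal T$, and set
$$(c_j)_{(i,\lambda)}=\lambda\big(1-n\mathbf 1\{j=i\}\big).$$

**What convergence implies.** Suppose $x_t\to0$, and let $\omega^t=(\tau_t,\dots,\tau_1,1,1,\dots)$. In coordinate $(i,\lambda)$,
$$m_t=\lambda nX_i(\omega^t)+o(1),\qquad v_t=\lambda^2\big(1+n(n-2)q_i(\omega^t)\big)+o(1).$$
So $U_t=\Phi_{i,\lambda}(\omega^t)+o(1)$ there. The sums $\sum_{t\le T}\alpha_tU_t=x_1-x_{T+1}$ are bounded. Hence
$$\sum_{t\le T}\alpha_t\Phi_{i,\lambda}(\omega^t)=o\Big(\sum_{t\le T}\alpha_t\Big)\qquad\text{for all }(i,\lambda)\in\mathcal T.\tag{7}$$

**Part (a).** Take a weak limit point of the $\alpha_t$-weighted empirical distributions of $\omega^t$. By (7), it integrates every $\Phi_{i,\lambda}$ with $(i,\lambda)\in\mathcal T$ to zero. By the choice of $\mathcal T$, this is impossible if a conclusion of (a) fails.

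**Part (b).** Take a joint weak limit point $(\mu,\nu)$ of
$$\mu_T=\frac{\sum_{t\le T}\eta_t\delta_{\omega^t}}{\sum_{t\le T}\eta_t},\qquad\nu_T=\frac{\sum_{t\le T}s_t\eta_t\delta_{\omega^t}}{\sum_{t\le T}\eta_t},$$
where $\delta_\omega$ is a point mass. Clearly $\nu\le\mu$. The measure $\mu$ is shift-invariant, because $S\omega^t=\omega^{t-1}$ and $\eta_t$ is nonincreasing with infinite sum. By (7) and the choice of $\mathcal T$, we have $1-\nu(\Omega)>\sigma_0$.

By summation by parts, the limit points of $\eta_t$-weighted averages of a bounded sequence lie between the lower and upper limits of its ordinary averages. Hence $\sigma\ge1-\nu(\Omega)>\sigma_0$. ∎

## E Proof of Proposition 3.4

Use the problem of Appendix D.3 with $\mathcal T=\{(i,1):i\le n\}$. The derivation of (7) is valid for all $\epsilon\ge0$. Extend the order to $t\le0$ by independent uniform permutations, which changes $\Phi_{i,1}(\omega^t)$ by $o(1)$. Below, $C$ depends only on $n,\beta_1,\epsilon$.

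Suppose that time $t$ is at position $J\in\{1,\dots,n\}$ of its epoch. Let $I$ be the set of the $J$ batches drawn so far in that epoch.

**Step 1: the momentum favors $I$.** In each earlier epoch, $I$ receives at least the weight of that epoch's $J$ oldest positions. So
$$\sum_{i\in I}X_i\ge\frac{1-\beta_1^J}{1-\beta_1^n}-\frac Jn\ge c_1\mathbf 1\{J<n\},$$
where $c_1=c_1(n,\beta_1)>0$.

**Step 2: the second moment reveals $I$.** Split $N_2Y=\sum_j\beta_2^j(e_{\omega_j}-u)$ into epochs. The current epoch contributes $\mathbf 1_I-Ju$, up to an error of norm at most $n^2/N_2$.

The contributions of earlier epochs are independent and have mean zero. The vectors $e_{\omega_j}-u$ sum to zero over a full epoch, so the $l$-th earlier epoch contributes norm at most $\beta_2^{l-1}n^2/N_2$. Consequently,
$$N_2\|Y\|\le C,\qquad\mathbb E\|N_2Y-(\mathbf 1_I-Ju)\|\le2n^2/\sqrt{N_2}.$$

**Step 3: conclusion.** Define
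$$W_t=\frac{N_2}{n\,h_1'(1/n)}\sum_i\Phi_{i,1}(\omega^t).$$
Since $\sum_iX_i=0$, Taylor's formula gives $W_t=N_2\langle X,Y\rangle+O(N_2\|Y\|^2)$. By Step 2,
$$W_t=\sum_{i\in I}X_i+R_t,\qquad\mathbb E|R_t|\le C/\sqrt{N_2}.$$
The ergodic theorem for the i.i.d. epochs shows that the averages of $|R_t|$ converge almost surely to at most $C/\sqrt{N_2}$. This event depends only on the order. By Step 1,
$$c_1\sum_{t\le T,\ n\nmid t}s_t\eta_t\le\sum_{t\le T}\alpha_tW_t+\sum_{t\le T}\eta_t|R_t|.$$
Divide by $\sum_{t\le T}\eta_t$, and use (7) and the comparison of averages from Appendix D.3. The multiples of $n$ have weighted density $1/n$. So the weighted average of $s_t$ has upper limit at most $1/n+C/\sqrt{N_2}$. Therefore $\sigma\ge1-1/n-C\sqrt{1-\beta_2}$. ∎
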